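\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\title{Storage versus Effective Sample Size for High-Dimensional\\ MCMC Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-volume stopping rule of Vats, Flegal and Jones needs about $2\pi e/\epsilon^2$ effective samples to estimate a large number $p$ of expectations to relative precision $\epsilon$. Its confidence region is described by a full $p\times p$ matrix. How many effective samples are needed when the description must be shorter, and can a region that is not an ellipsoid do better? We answer both questions in the limit of small $\epsilon$ and then large $p$. Over covariance matrices of bounded condition number, we show that any measurable shape can be replaced by $e^{O(p)}$ ellipsoids, at the cost of an arbitrarily small factor in run length. For every covariance model of bounded condition number, the least storage therefore equals a log covering number, up to $O(p)$ and that factor. We then find the exact leading constant for all correlation matrices with a given lower bound on the standardized generalized variance. Each additional bit per entry halves the worst-case effective sample size until it reaches $2\pi e^2/\epsilon^2$, where the trade-off changes form. We also find the exact constant in a sparse model, where the storage has order $p\log p$. Storage refers throughout to the shape of the reported region.
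\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) experiment ends with a vector of estimates and a statement about their error. Multivariate output analysis uses the dependence among the components to make that statement sharper, so that the simulation can end sooner. The dependence then has to be recorded. We determine how much of the saving in run length a record of a given size can retain.

Let $\{X_t\}$ be a Harris recurrent Markov chain with invariant distribution $F$, let $g$ take values in $\real^p$, and put $Y_t=g(X_t)$. The average $\theta_n$ of $Y_1,\dots,Y_n$ estimates $\theta=\E_Fg$. Write $\Lambda=\mathrm{Var}_F\,g$ and suppose that $\sqrt n(\theta_n-\theta)$ converges in distribution to $N_p(0,\Sigma)$. Building on the sequential rules of \cite{gw}, \cite{jhcn} and \cite{fg}, \cite{vfj} terminate when a confidence ellipsoid satisfies $\Vol^{1/p}\le\epsilon|\Lambda|^{1/2p}$, where $|\cdot|$ is the determinant. They show that this amounts to waiting until the effective sample size
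\[
\ESS(n)=n\left(|\Lambda|/|\Sigma|\right)^{1/p}
\]
passes a threshold, which tends to $2\pi e/\epsilon^2$ as $p\to\infty$. They close by suggesting dimension reduction for problems in which $p$ is very large.

Later work has clarified when the full ellipsoid can be trusted. \cite{bv} give explicit rates in the underlying invariance principle, and \cite{pyz} give dimension-dependent run lengths under which the stopping rule is valid. In the other direction, \cite{gf} keep storage low by working with one component at a time. Regions other than the usual ellipsoid are reviewed by \cite{ch}, and \cite{kl} compares the volumes of some particular shapes in high dimensions. We know of no published lower bound on run length that covers all compressed regions.

Such a bound must allow for many constructions. One may replace $\Sigma$ by a banded, sparse, low-rank or rounded matrix. One may also give up ellipsoids and use polytopes, unions or other nonconvex sets. We therefore let a procedure choose its stopping time, center and scale freely, and choose the \emph{shape} of its region from an arbitrary finite catalogue of Borel sets. The \emph{storage} is the logarithm of the size of the catalogue. Given a model $\cS$ for $\Sigma$, we ask for the least storage with which $\rho\cdot2\pi e/\epsilon^2$ effective samples suffice as $\epsilon\to0$. We call $\rho$ the \emph{inflation}.

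Our main result is that, for large $p$ and any model of bounded condition number, nothing of substance is gained by leaving the ellipsoids. The least storage is the logarithm of a covering number of $\cS$, up to an additive $O(p)$ and an arbitrarily small relative change in $\rho$. No symmetry or convexity is assumed of the model or of the shapes, and the $O(p)$ term cannot be removed.

We then compute the answer for the model of all correlation matrices with $|\Sigma|^{1/p}\ge1/K$, with no restriction on the condition number. For fixed $1<\rho<K$, the least storage in nats is
\begin{equation}\label{eq:intro}
\frac{p^2}{2}\int_{\log\rho}^{\log K}\beta(\ell)\,d\ell+o(p^2),
\end{equation}
where $\beta(\ell)=1$ for $\ell\ge1$, while for $0<\ell<1$, $\beta(\ell)$ is the unique $b>1$ solving
\begin{equation}\label{eq:beta}
1+(b-1)\log(1-1/b)=\ell .
\end{equation}

The order $p^2$ is familiar from other problems, including sketches of quadratic forms \citep{ack} and streaming linear prediction \citep{dks}. Volume bounds for quantizing positive semidefinite matrices appear in \cite{kv}. Those results concern other criteria. Our contributions are the reduction from arbitrary sets to ellipsoids, which applies to structured models as well, and the exact constants.

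After a numerical illustration, Section~\ref{sec:rules} defines the procedures and characterizes the least storage. Section~\ref{sec:ell} states the geometric result behind the lower bound, and Section~\ref{sec:ess} gives \eqref{eq:intro}. Section~\ref{sec:ex} contains three examples and Section~\ref{sec:disc} a discussion. The theorems are proved in the supplementary material.

\subsection{An Illustrative Example}

Suppose the components have been scaled so that $\Sigma$ has unit diagonal, and that $|\Sigma|^{1/p}\ge0.01$. A ball, which ignores the cross-correlations, may then need a run 100 times as long as the full ellipsoid does. Table~\ref{tab:one} evaluates \eqref{eq:intro} with $K=100$, in bits for each of the roughly $p^2/2$ distinct entries of $\Sigma$.

\begin{table}[h]
\caption{\label{tab:one}Limiting storage that is necessary and sufficient when $K=100$.}
\begin{center}
\begin{tabular}{l|cccccc}
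\hline
Inflation $\rho$ & 50 & 10 & $e$ & 1.5 & 1.1 & 1.01\\
Bits per entry & 1.0 & 3.3 & 5.2 & 6.2 & 7.4 & 9.1\\
\hline
\end{tabular}
\end{center}
\end{table}

One byte per entry brings the run length within ten percent of that of the full ellipsoid. By contrast, a method that keeps $o(p)$ principal components at fixed precision cannot guarantee any fixed inflation below 100 over this model.

\section{Termination Rules with Limited Storage}\label{sec:rules}

Logarithms are natural, $\#$ denotes cardinality, and $S_p^+$ is the set of $p\times p$ positive definite matrices. Fix a confidence level $1-\alpha\in(0,1)$. Let $\Lambda_n$ be the sample covariance matrix, and let $\Sigma_n$ be the multivariate batch means estimator with batch size $\lfloor n^\nu\rfloor$ for a fixed $\nu\in(0,1)$. Put $\widehat\ESS(n)=n(|\Lambda_n|/|\Sigma_n|)^{1/p}$.

\begin{cond}\label{cond}
The partial sums of $Y_t-\theta$ satisfy a functional central limit theorem with covariance $\Sigma\in S_p^+$. With probability 1, $\Sigma_n\to\Sigma$ and $\Lambda_n\to\Lambda\in S_p^+$.
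\end{cond}

\cite{vfj} give sufficient conditions for polynomially ergodic chains. Independent $N_p(\theta,\Sigma)$ draws satisfy Condition~\ref{cond}, since $\Sigma_n$ is then a scaled Wishart matrix whose degrees of freedom grow polynomially.

A \emph{shape} is a Borel subset of $\real^p$ of finite positive volume, and a \emph{catalogue} $\cC$ is a finite set of shapes. A \emph{procedure} with catalogue $\cC$ consists of a stopping time $T$ for $\{Y_t\}$ and a region $\hat\theta+\hat a\hat C$, where $\hat\theta\in\real^p$, $\hat a>0$ and $\hat C\in\cC$ are determined at time $T$. Independent randomization is allowed. The procedure \emph{succeeds at inflation $\rho$} on the event
\begin{equation}\label{eq:success}
\theta\in\hat\theta+\hat a\hat C,\qquad
\Vol(\hat a\hat C)^{1/p}\le\epsilon|\Lambda|^{1/2p},\qquad
\ESS(T)\le\rho\,\frac{2\pi e}{\epsilon^2}.
\end{equation}
For $\cS\subset S_p^+$, let $M(\cS,\rho)$ be the least value of $\log\#\cC$ for which there are procedures with catalogue $\cC$, one for each $\epsilon$, such that
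\[
\liminf_{\epsilon\to0}\Pr[\text{success at inflation }\rho]\ge1-\alpha
\]
for every process satisfying Condition~\ref{cond} with $\Sigma\in\cS$.

The cost of using an ellipsoid built from $Q$ in place of $\Sigma$ is measured by
\[
L(\Sigma,Q)=\frac{\tr(Q^{-1}\Sigma)/p}{|Q^{-1}\Sigma|^{1/p}}\ \ge1 .
\]
This ratio is unchanged when either matrix is rescaled. It underlies the sphericity test of \cite{mau} and is used to assess preconditioners \citep{dw,kap}. Let $N(\cS,\rho)$ be the least size of a set $\cQ\subset S_p^+$ such that every $\Sigma\in\cS$ has $L(\Sigma,Q)\le\rho$ for some $Q\in\cQ$.

\begin{theorem}\label{thm:main}
Let $\kappa,\rho\ge1$ and $\delta\in(0,1)$. There are $c$ and $p_0$, depending only on $\alpha,\delta,\kappa,\rho$, such that the following hold for $p\ge p_0$ and $\cS\subset S_p^+$.
\begin{enumerate}
\item[(a)] $M(\cS,e^\delta\rho)\le\log N(\cS,\rho)+cp$. This bound is achieved with ellipsoids centered at $\theta_T$, where $T$ is given by a threshold on $\widehat\ESS$.
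\item[(b)] If every member of $\cS$ has condition number at most $\kappa$, then
\[
M(\cS,\rho)\ge\log N(\cS,e^\delta\rho)-cp .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The catalogue may depend on $\cS$ but not on the particular $\Sigma$. Anything known about $\Sigma$ in advance, for instance from the form of the target, should be expressed by making $\cS$ smaller. The lower bound does not come from the difficulty of estimating $\Sigma$. It persists when the procedure is told $\Sigma$, as we show in Section~\ref{sec:var}.
\end{remark}

\section{Optimality of Ellipsoids}\label{sec:ell}

For a single normal distribution, an ellipsoid has the least volume at a given coverage. A shape in a small catalogue must serve many normal distributions at once, and then the best set need not be an ellipsoid. For a shape $C$ and $Z\sim N_p(0,\Sigma)$, define
\[
L_\eta(\Sigma,C)=\inf\left\{\frac{\Vol(aC)^{2/p}}{2\pi e|\Sigma|^{1/p}}\ :\ a>0,\ y\in\real^p,\ \Pr[Z\in y+aC]\ge\eta\right\}.
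\]
This is the inflation incurred by the best translate and dilate of $C$ with coverage $\eta$.

\begin{theorem}\label{thm:ell}
Let $\kappa\ge1$ and $\delta,\eta\in(0,1)$. There are $c=c(\kappa,\delta)$ and $p_0=p_0(\kappa,\delta,\eta)$ with the following property. For every $p\ge p_0$ and every shape $C\subset\real^p$, there is a set $\cQ\subset S_p^+$ with $\#\cQ\le e^{cp}$ such that
\[
\min_{Q\in\cQ}L(\Sigma,Q)\le e^\delta L_\eta(\Sigma,C)
\]
for all $\Sigma\in S_p^+$ of condition number at most $\kappa$.
\end{theorem}

A fine net of all such $\Sigma$ would give this conclusion with $e^{O(p^2)}$ matrices. The reduction to $e^{O(p)}$ rests on the following fact about normal mixtures, in which $h$ denotes differential entropy.

\begin{lemma}\label{lem:pin}
Let $\Sigma$ be a random matrix with finitely many values, all satisfying $I\preceq\Sigma\preceq\kappa I$. Given $\Sigma$, let $Z_1,Z_2,\dots$ be independent $N_p(0,\Sigma)$, and put $Q_k=\E[\Sigma\mid Z_1,\dots,Z_k]$. For every integer $m\ge1$ there is $k\in\{m+1,\dots,2m\}$ such that
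\[
\tfrac12\E\log|2\pi eQ_k|-h(Z_{k+1}\mid Z_1,\dots,Z_k)\le\frac{9\kappa^2p}{\sqrt m}.
\]
\end{lemma}

The left side is the expected Kullback--Leibler divergence of the predictive distribution from $N_p(0,Q_k)$. Thus a number of draws that does not depend on $p$ or on the prior makes this divergence small per coordinate. That number is in general far too small to estimate $\Sigma$.

\begin{remark}
Conditioning on a few observations to weaken dependence is the pinning method of \cite{mon} and \cite{rt}. That independence and rotation invariance force normality goes back to \cite{kac}, and the use of Hermite expansions to show that a nearly additive score is nearly linear is due to \cite{bro}. Here these ideas yield a linear approximation whose slope depends on the unobserved $\Sigma$. The additional step is to show that one more draw nearly determines the slope.
\end{remark}

\section{Effective Sample Size without Structural Assumptions}\label{sec:ess}

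For $K>1$ let $\mathcal B_p(K)=\{\Sigma\in S_p^+:L(\Sigma,I)\le K\}$, and let $\mathcal R_p(K)$ consist of its members with unit diagonal. Thus $\mathcal R_p(K)$ is the set of correlation matrices with $|\Sigma|^{1/p}\ge1/K$. The left side of \eqref{eq:beta} equals $-\int_0^1\log(1-s/b)\,ds$, which decreases from 1 to 0 as $b$ increases from 1 to $\infty$. Hence $\beta$ is well defined, continuous and nonincreasing.

\begin{theorem}\label{thm:exact}
For fixed $1<\rho<K$,
\[
\lim_{p\to\infty}\frac{M(\mathcal R_p(K),\rho)}{p^2}
=\lim_{p\to\infty}\frac{M(\mathcal B_p(K),\rho)}{p^2}
=\frac12\int_{\log\rho}^{\log K}\beta(\ell)\,d\ell .
\]
\end{theorem}

\begin{remark}
For $e\le\rho<K$ the limit is $\frac12\log(K/\rho)$. With $B$ bits per distinct entry, the worst-case effective sample size in this range is therefore $2^{-B}K\cdot2\pi e/\epsilon^2$ to first order. Below $\rho=e$ each bit buys less. Since $\beta(\ell)\sim1/(2\ell)$ as $\ell\to0$, a further bit eventually divides $\rho-1$ by four.
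\end{remark}

\begin{remark}
For $\rho>K$, Theorem~\ref{thm:main}(a) with $\cQ=\{I\}$ shows that storage $O(p)$ suffices. Over these models, raising the storage from a large multiple of $p$ to any $o(p^2)$ thus gains almost nothing.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Vector Autoregressive Process}\label{sec:var}

Let $Y_0=0$ and
\begin{equation}\label{eq:var}
Y_t=\theta+\Phi(Y_{t-1}-\theta)+e_t,
\end{equation}
where the $e_t$ are independent $N_p(0,\Omega)$, $\Omega\in S_p^+$, and $\Phi$ has spectral radius less than 1. Then $\Sigma=(I-\Phi)^{-1}\Omega(I-\Phi^\top)^{-1}$. For this process the lower bound holds at each fixed tolerance and at any positive success probability.

\begin{corollary}\label{cor:var}
Take $\kappa,\delta,\eta,c,p_0$ as in Theorem~\ref{thm:ell}, and let $p\ge p_0$ and $\epsilon>0$. Let $\cS$ consist of matrices of condition number at most $\kappa$, and let $\cC$ be a catalogue. Suppose that for each $\Sigma\in\cS$ there are a pair $(\Phi,\Omega)$ giving that $\Sigma$, and a procedure with catalogue $\cC$, which may depend on $(\Phi,\Omega)$, that succeeds at inflation $\rho$ with probability greater than $\eta$ for every $\theta$. Then $\log\#\cC\ge\log N(\cS,e^\delta\rho)-cp$.
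\end{corollary}

\subsection{Unknown Pairs}

Suppose each component is correlated with exactly one other, whose identity is unknown. Fix $r\in(0,1)$. For a set $P$ of disjoint pairs of indices, let $\Sigma_P$ have unit diagonal, entry $r$ at each pair in $P$, and zeros elsewhere. For even $p$, let $\mathcal P_p$ be the set of $\Sigma_P$ with $\#P=p/2$.

\begin{theorem}\label{thm:pairs}
Let $K=(1-r^2)^{-1/2}$ and $1<\rho<K$. As $p\to\infty$ through even values,
\[
\frac{M(\mathcal P_p,\rho)}{p\log p}\to\frac12\left(1-\frac{\log\rho}{\log K}\right).
\]
\end{theorem}

To first order, the best strategy is to record some of the pairs and ignore the rest. The lower bound uses the $O(p)$ accuracy of Theorem~\ref{thm:main}, since an error of order $p\log p$ would obscure the answer.

\subsection{Two Levels of Variance}

This example shows that the terms $cp$ in Theorems~\ref{thm:main}(b) and \ref{thm:ell} have the right order. Let $p$ be even, and let $\cS$ consist of the diagonal matrices with $p/2$ entries equal to 1 and $p/2$ equal to $\kappa$. Choose $\kappa$ so that $\omega=(1+\kappa)/(2\sqrt\kappa)>15^4$.

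Let $C$ be the union over $\cS$ of the ellipsoids $\{x:x^\top\Sigma^{-1}x\le\chi^2_{1-\alpha,p}\}$. There are at most $2^p$ of them, so $\Vol(C)^{2/p}\le(4+o(1))2\pi e\sqrt\kappa$. Stop at the first $T\ge1/\epsilon$ with $\widehat\ESS(T)\ge4.5\cdot2\pi e/\epsilon^2$, and report $\theta_T+T^{-1/2}C$. As in the proof of Theorem~\ref{thm:main}(a), this shows that $M(\cS,5)=0$ for large $p$.

Now suppose that $|Q|=1$, and that $L(\Sigma,Q)$ and $L(\Sigma',Q)$ are at most 15 for two members of $\cS$ that differ in $d$ places. Then
\[
\sqrt\kappa\,\omega^{d/p}=\left|\tfrac12(\Sigma+\Sigma')\right|^{1/p}\le\frac{\tr\{Q^{-1}(\Sigma+\Sigma')\}}{2p}\le15\sqrt\kappa,
\]
so $d<p/4$. By Hoeffding's inequality, one $Q$ serves at most $2^pe^{-p/8}$ members. Since $\#\cS\ge2^p/(p+1)$, we get $\log N(\cS,15)\ge p/8-\log(p+1)$, although $15>5e^\delta$ for every $\delta<1$.

\section{Discussion}\label{sec:disc}

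The threshold $2\pi e/\epsilon^2$ of \cite{vfj} is one end of a trade-off between run length and the size of the reported region. For models of bounded condition number, Theorem~\ref{thm:main} reduces this trade-off to a question about approximating matrices. It also identifies $L(\Sigma,Q)$ as the criterion by which a dimension reduction should be judged when the goal is early termination.

The results have three limitations. First, the procedure in Theorem~\ref{thm:main}(a) computes the full $\Sigma_n$ and searches a very large catalogue. We make no claim about its working memory or running time. Second, its validity is proved as $\epsilon\to0$ for each fixed process, with no rate in $p$. Third, the constants in Theorem~\ref{thm:ell} grow with $\kappa$. We do not know their true dependence on $\kappa$, which matters for badly conditioned models other than those of Theorem~\ref{thm:exact}.

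\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the sum of the singular values, and $\phi_\Sigma$ for the $N_p(0,\Sigma)$ density. Put $\psi(x)=x-1-\log x$. We often use the fact that a subset of a ball of radius $R$ in a $d$-dimensional normed space contains a $t$-net of itself with at most $(1+2R/t)^d$ points.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:var}}

We begin with a rank-one correction, of the kind studied for this criterion by \cite{dw}. For an invertible matrix $G$, set
\begin{equation}\label{eq:A}
Q=(G^\top G)^{-1},\qquad A=\frac{p\,G\Sigma G^\top}{\tr(G\Sigma G^\top)},\qquad \ell=\log L(\Sigma,Q)=-\frac1p\log|A|.
\end{equation}
For a unit vector $u$ and $x>0$, the \emph{update} $(u,x)$ replaces $G$ by $\{I+(x^{-1/2}-1)uu^\top\}G$.

\begin{lemma}\label{lem:update}
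If $u^\top Au\le x\le1$ or $u^\top Au\ge x\ge1$, the update $(u,x)$ lowers $\ell$ by at least $\psi(x)/p$.
\end{lemma}

\begin{proof}
Before renormalization, the new $A$ has determinant $|A|/x$ and trace $p+(1/x-1)u^\top Au\le p+1-x$. So the new value of $\ell$ is at most $\ell+(1-x+\log x)/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $N(\cS,\rho)<\infty$. Start from a set attaining it, and define $\zeta>0$ by $1+\sqrt{2\zeta/\alpha}=e^{\delta/4}$. We first remove large eigenvalues of $A$. Fix a $\frac12$-net of the unit sphere with at most $5^p$ points. If $\lambda_{\max}(A)>\zeta p$, some $u$ in the net has $u^\top Au\ge(7/8)^2\zeta p\ge\zeta p/2$. For large $p$, the update $(u,\zeta p/2)$ then lowers $\ell$ by at least $\zeta/4$. Since $\ell\ge0$, this can happen at most $4\zeta^{-1}\log\rho$ times. We obtain a list $\cQ$ with $\log\#\cQ\le\log N(\cS,\rho)+cp$ in which every $\Sigma\in\cS$ has a $Q$ with $L(\Sigma,Q)\le\rho$ and $\lambda_{\max}(A)\le\zeta p$.

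Let $t(\Sigma,Q)$ be the $1-\alpha$ quantile of $Z^\top Q^{-1}Z$ for $Z\sim N_p(0,\Sigma)$, and put
\[
L^*(\Sigma,Q)=\frac{t(\Sigma,Q)/p}{|Q^{-1}\Sigma|^{1/p}} .
\]
Both are continuous in $\Sigma$. For the $Q$ just found, $Z^\top Q^{-1}Z$ has mean $\tr(Q^{-1}\Sigma)$ and variance at most $2\zeta\{\tr(Q^{-1}\Sigma)\}^2$. Chebyshev's inequality gives $L^*(\Sigma,Q)\le e^{\delta/4}\rho$.

Draw $\rho'$ uniformly from $(e^{\delta/4}\rho,e^{\delta/2}\rho)$, independently of the chain, and stop at
\[
T=\inf\left\{n\ge1/\epsilon:\ \Sigma_n\in S_p^+,\ \widehat\ESS(n)\ge e^{3\delta/4}\rho\,2\pi e/\epsilon^2\right\}.
\]
Select the first $Q$ in the list with $L^*(\Sigma_T,Q)\le\rho'$, or the first entry if there is none. Report
\[
\left\{\vartheta:\ T(\theta_T-\vartheta)^\top Q^{-1}(\theta_T-\vartheta)\le t(\Sigma_T,Q)\right\}.
\]

Condition on a value of $\rho'$ different from each of the finitely many numbers $L^*(\Sigma,Q)$. With probability 1, as $\epsilon\to0$, the selected matrix is eventually the first $Q$ with $L^*(\Sigma,Q)<\rho'$, and $\epsilon^2\ESS(T)\to e^{3\delta/4}\rho\,2\pi e$. The third requirement in \eqref{eq:success} thus eventually holds at inflation $e^\delta\rho$. The unit ball has $\Vol^{2/p}\le2\pi e/p$, so the region eventually satisfies
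\[
\Vol^{2/p}\le2\pi e\rho'|\Sigma_T|^{1/p}/T\le e^{-\delta/4}\epsilon^2|\Lambda_T|^{1/p}\le\epsilon^2|\Lambda|^{1/p}.
\]
Finally, $\epsilon^2T$ tends to a positive constant. The functional central limit theorem and a random time change give $\sqrt T(\theta_T-\theta)\to N_p(0,\Sigma)$ in distribution. Hence the coverage probability tends to $1-\alpha$.
\end{proof}

\begin{lemma}\label{lem:bayes}
In \eqref{eq:var}, give $\theta$ the prior $N_p(0,s\Sigma)$. If a procedure with catalogue $\cC$ succeeds at inflation $\rho$ with average probability greater than $\eta$, then
\[
\min_{C\in\cC}L_\eta(\Sigma,C)\le\rho+\frac{\epsilon^2}{2\pi es}\left(|\Lambda|/|\Sigma|\right)^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $n$ be the largest integer with $\ESS(n)\le\rho\,2\pi e/\epsilon^2$. The vectors $(I-\Phi)^{-1}(Y_t-\Phi Y_{t-1})$, $t\le n$, determine $Y_1,\dots,Y_n$ and, given $\theta$, are independent $N_p(\theta,\Sigma)$. Given these vectors and the randomization, $\theta$ is therefore normal with covariance $\Sigma/(n+1/s)$. On $\{T\le n\}$ the same information determines the region. So some region with shape $C\in\cC$ and $\Vol^{2/p}\le\epsilon^2|\Lambda|^{1/p}$ has posterior probability at least $\eta$. Since $L_\eta$ is unchanged by rescaling $\Sigma$,
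\[
L_\eta(\Sigma,C)\le\frac{(n+1/s)\,\epsilon^2|\Lambda|^{1/p}}{2\pi e|\Sigma|^{1/p}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:var}]
For the theorem, let $\cC$ be a catalogue as in the definition of $M(\cS,\rho)$, and fix $\Sigma\in\cS$. Take $\Phi=0$, $s=1$ and $\eta=(1-\alpha)/2$. By Fatou's lemma, the average success probability eventually exceeds $\eta$ along a sequence $\epsilon\to0$. Lemma~\ref{lem:bayes} gives $\min_{C\in\cC}L_\eta(\Sigma,C)\le\rho$. For the corollary, the same inequality follows by letting $s\to\infty$. Applying Theorem~\ref{thm:ell} to each shape yields $N(\cS,e^\delta\rho)\le e^{cp}\,\#\cC$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ell}}

We use two standard inequalities. Let $\phi$ be a normal density whose covariance is at most $\kappa I$, let $f$ be a density, and let $\mathrm{KL}=\int f\log(f/\phi)$. If $f$ is smooth and positive, the logarithmic Sobolev inequality of \cite{gro} states that
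\begin{equation}\label{eq:lsi}
\mathrm{KL}\le\frac\kappa2\int\|\nabla\log(f/\phi)\|^2f .
\end{equation}
The transportation inequality of \cite{tal} states that $U\sim\phi$ and $\tilde U\sim f$ can be coupled so that
\begin{equation}\label{eq:tal}
\E\|U-\tilde U\|^2\le2\kappa\,\mathrm{KL}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Let $\Theta=\Sigma^{-1}$, $\Theta_k=\E[\Theta\mid Z_1,\dots,Z_k]$ and $J_k=\E\|\Theta_kZ_1\|^2$. The sequence $(\Theta_kZ_1)_{k\ge1}$ is a martingale, and $J_k\le\E\|\Theta Z_1\|^2\le p$. Hence some $k\in\{m+1,\dots,2m\}$ has
\[
d:=J_{k+1}-J_k\le p/m .
\]
Write $\cF=\sigma(Z_1,\dots,Z_{k-1})$, $Z=Z_k$, $Z'=Z_{k+1}$, $S=\Theta_{k+1}$ and $Q=Q_k$. Let $q$ be the conditional density of $Z$ given $\cF$, and let $s=-\nabla\log q$. Differentiating the mixture gives $s(Z)=\Theta_kZ$. The function $s$ is odd, and $\|s(z)\|\le\|z\|$. By exchangeability and orthogonality of martingale increments,
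\begin{equation}\label{eq:d}
\E\|SZ-s(Z)\|^2=\E\|SZ'-s(Z')\|^2=d .
\end{equation}

\emph{Step 1: given $\Sigma$, the score is nearly linear.} Let $Z_\pm=(Z\pm Z')/\sqrt2$. Replacing $(Z,Z')$ by $(Z_+,Z_-)$ preserves the conditional law given $(\cF,\Sigma)$. It also preserves $S$, which depends on the pair only through $ZZ^\top+Z'Z'^\top$. So $\E\|SZ_+-s(Z_+)\|^2=d$. Together with \eqref{eq:d}, this gives
\begin{equation}\label{eq:add}
\E\left\|s(Z_+)-\frac{s(Z)+s(Z')}{\sqrt2}\right\|^2\le(1+\sqrt2)^2d .
\end{equation}
Given $(\cF,\Sigma)$, expand $s=\sum_js_j$ in Hermite polynomials of $\Sigma^{-1/2}z$, where $s_j$ has degree $j$. Only odd $j$ occur, and
\[
s_1(z)=Bz,\qquad B=\E[s(Z)Z^\top\mid\cF,\Sigma]\,\Theta .
\]
Both $s_j(Z)$ and $s_j(Z')$ have conditional mean $2^{-j/2}s_j(Z_+)$ given $(\cF,\Sigma,Z_+)$. The vector in \eqref{eq:add} therefore has conditional mean $\sum_j(1-2^{(1-j)/2})s_j(Z_+)$. For $j\ge3$ the coefficient is at least $1/2$. By Jensen's inequality and orthogonality,
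\begin{equation}\label{eq:lin}
\E\|s(Z)-BZ\|^2\le4(1+\sqrt2)^2d\le25d .
\end{equation}

\emph{Step 2: one draw nearly determines $B$.} Given $(\cF,Z)$, let $\tilde\Sigma$ be an independent copy of $\Sigma$. Define $\tilde\Theta$ and $\tilde B$ from $(\cF,\tilde\Sigma)$ as $\Theta$ and $B$ were defined from $(\cF,\Sigma)$. The vectors $BZ-s(Z)$ and $\tilde BZ-s(Z)$ are conditionally independent and identically distributed, so \eqref{eq:lin} gives
\[
\E\|(B-\tilde B)Z\|^2\le50d .
\]
Given $(\cF,\Sigma,\tilde\Sigma)$, the density of $Z$ is proportional to $\phi_\Sigma\phi_{\tilde\Sigma}/q$. It has Gaussian tails, because $q$ is at least a positive multiple of $\phi_{\tilde\Sigma}$. Its negative score at $Z$ is $V=\Theta Z+\tilde\Theta Z-s(Z)$, and integration by parts gives
\[
\E[ZV^\top\mid\cF,\Sigma,\tilde\Sigma]=I .
\]
Given $(\cF,Z)$, the vectors $\Theta Z$ and $\tilde\Theta Z$ are independent with mean $s(Z)$. Hence $\E\|V\|^2=2\E\|\Theta Z\|^2-J_k\le2p$. Choose an orthogonal matrix $O$, depending on $(\cF,\Sigma,\tilde\Sigma)$, with $\tr\{O(B-\tilde B)\}=\|B-\tilde B\|_*$. By the Cauchy--Schwarz inequality,
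\[
\E\|B-\tilde B\|_*=\E\,V^\top O(B-\tilde B)Z\le10\sqrt{dp}.
\]
Put $\bar B=\E[B\mid\cF,Z]$. Averaging over $\tilde\Sigma$ and using convexity,
\begin{equation}\label{eq:nuc}
\E\|B-\bar B\|_*\le10\sqrt{dp}.
\end{equation}

\emph{Step 3: the next predictive distribution is nearly normal.} Since $\E[\Theta Z\mid\cF,Z]=s(Z)$ and $\E[\Sigma\mid\cF,Z]=Q$,
\begin{equation}\label{eq:J}
J_k=\E\,s(Z)^\top\Theta Z=\E\tr B=\E\tr\bar B=\E\tr(\bar B\Sigma Q^{-1}).
\end{equation}
In the same way,
\begin{equation}\label{eq:Q}
\E(SZ')^\top Q^{-1}Z'=\E(\Theta Z')^\top Q^{-1}Z'=\E\tr Q^{-1}=\E\|Q^{-1}Z'\|^2\le p .
\end{equation}
By \eqref{eq:d} and \eqref{eq:lin}, which also holds for $Z'$, we have $\E\|SZ'-BZ'\|^2\le36d$. The operator norm of $\Sigma Q^{-1}$ is at most $\kappa$. Thus \eqref{eq:nuc}--\eqref{eq:Q} give
\[
\E\tr Q^{-1}\ge\E\tr(B\Sigma Q^{-1})-6\sqrt{dp}\ge J_k-(6+10\kappa)\sqrt{dp}.
\]
The negative score of $Z'$ given $(\cF,Z)$ is $SZ'$. By \eqref{eq:Q},
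\[
\E\|SZ'-Q^{-1}Z'\|^2=J_{k+1}-\E\tr Q^{-1}\le d+(6+10\kappa)\sqrt{dp}\le\frac{17\kappa p}{\sqrt m}.
\]
This conditional law has mean zero and covariance $Q\preceq\kappa I$, so its divergence from $\phi_Q$ is $\frac12\log|2\pi eQ|$ minus its entropy. Apply \eqref{eq:lsi} and take expectations.
\end{proof}

Next we show that one ellipsoid serves an $e^{-O(p)}$ fraction of any finite family served by $C$.

\begin{lemma}\label{lem:one}
Let $\kappa\ge1$ and $\delta,\eta\in(0,1)$. There are $c=c(\kappa,\delta)$ and $p_0=p_0(\kappa,\delta,\eta)$ such that the following holds for $p\ge p_0$. Let $C$ be a shape with $\Vol(C)^{2/p}=2\pi ew$, where $1\le w\le\kappa$. Let $\mathcal E$ be a nonempty finite set of matrices with $I\preceq\Sigma\preceq\kappa I$, and suppose that for each of them some $N_p(y_\Sigma,\Sigma)$ gives $C$ probability at least $\eta$. Then there is $Q\in S_p^+$ with $|Q|^{1/p}\le e^\delta w$ such that $\tr(Q^{-1}\Sigma)\le e^\delta p$ for at least a fraction $e^{-cp}$ of $\mathcal E$.
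\end{lemma}

\begin{proof}
Let $\Sigma$ be uniform on $\mathcal E$. Choose $m=m(\kappa,\delta)$ with
\[
\log(2\pi e\kappa)/m+18\kappa^2/\sqrt m\le\delta/4,
\]
and take $k$ from Lemma~\ref{lem:pin}. Given $\Sigma$, let $U=(U_0,\dots,U_k)$ consist of independent $N_p(y_\Sigma,\Sigma)$ vectors. Apply to the indices an orthogonal matrix whose first row is constant. This produces conditionally independent $Z_0,\dots,Z_k$, where $Z_1,\dots,Z_k$ are $N_p(0,\Sigma)$ and $Z_0$ has density at most 1. Let $f$ be the marginal density of $U$, and let $e^{-H}$ be that of $\mathbf Z=(Z_1,\dots,Z_k)$. Then
\[
H(\mathbf z(u))\le-\log f(u)\qquad\text{and}\qquad\|\nabla H(\mathbf z)\|\le\|\mathbf z\| .
\]

Put $\tau=(k+1)\log(1/\eta)$. Given $\Sigma$, let $\tilde U$ have the law of $U$ conditioned on $C^{k+1}$, and let $\tilde{\mathbf Z}=\mathbf z(\tilde U)$. The marginal density of $\tilde U$ is at most $e^\tau f$ and vanishes outside $C^{k+1}$. Therefore
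\[
\E H(\tilde{\mathbf Z})\le-\E\log f(\tilde U)\le h(\tilde U)+\tau\le(k+1)\log\Vol(C)+\tau .
\]
By \eqref{eq:tal}, applied given $\Sigma$, we may assume $\E\|\mathbf Z-\tilde{\mathbf Z}\|^2\le2\kappa\tau$. The gradient bound gives $H(\mathbf z)-H(\tilde{\mathbf z})\le\|\mathbf z\|\|\mathbf z-\tilde{\mathbf z}\|+\frac12\|\mathbf z-\tilde{\mathbf z}\|^2$. Since $\E\|\mathbf Z\|^2\le\kappa kp$,
\[
h(\mathbf Z)=\E H(\mathbf Z)\le(k+1)\log\Vol(C)+(1+\kappa)\tau+\kappa\sqrt{2\tau kp}.
\]
Exchangeability gives $h(Z_{k+1}\mid\mathbf Z)\le h(\mathbf Z)/k$. By Lemma~\ref{lem:pin} and the choice of $m$, for large $p$,
\[
p^{-1}\E\log|Q_k|\le\log w+\delta/2 .
\]

Since $\log|Q_k|\ge0$ and $\log w+\delta\le\kappa$, Markov's inequality shows that $|Q_k|^{1/p}\le e^\delta w$ with probability at least $\delta/(2\kappa)$. Also $\|\mathbf Z\|^2>4\kappa^2kp/\delta$ with probability at most $\delta/(4\kappa)$. Fix a value $\mathbf z$ at which the first event occurs and the second does not, and let $Q$ be the corresponding $Q_k$.

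The posterior mean of $\tr(Q^{-1}\Sigma)$ at $\mathbf z$ is $p$. So $\tr(Q^{-1}\Sigma)\le e^\delta p$ has posterior probability at least $1-e^{-\delta}$. The likelihood ratio at $\mathbf z$ between any two members of $\mathcal E$ is at most $\kappa^{kp/2}\exp(2\kappa^2kp/\delta)$. The same number bounds the ratio of posterior to prior probability. As $k\le2m$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
Rescale $C$ so that $\Vol(C)^{2/p}=2\pi ew$ with $w=\kappa^2$. Let $\mathcal E_0$ be the set of $\Sigma$ that have condition number at most $\kappa$, have $|\Sigma|^{1/p}\ge\kappa$, and for which some $N_p(y,\Sigma)$ gives $C$ probability at least $\eta$. Bounding the density by its maximum gives $|\Sigma|^{1/p}\le ew\eta^{-2/p}\le3\kappa^2$ for large $p$. Hence $I\preceq\Sigma\preceq3\kappa^3I$ on $\mathcal E_0$.

Take a $\delta$-net $\mathcal E\subset\mathcal E_0$ in operator norm, with $\log\#\mathcal E=O(p^2)$. Apply Lemma~\ref{lem:one}, with $3\kappa^3$ in place of $\kappa$, repeatedly to the members of $\mathcal E$ not yet served. After at most $1+e^{cp}\log\#\mathcal E=e^{O(p)}$ rounds none remains. Let $\cQ$ consist of the matrices obtained, together with $I$. Each $\Sigma\in\mathcal E_0$ satisfies $\Sigma\preceq e^\delta\Sigma_1$ for some $\Sigma_1\in\mathcal E$. Therefore
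\begin{equation}\label{eq:served}
\min_{Q\in\cQ}L(\Sigma,Q)\le e^{3\delta}w/|\Sigma|^{1/p},\qquad\Sigma\in\mathcal E_0 .
\end{equation}

Now let $\Sigma$ have condition number at most $\kappa$, and let $(a,y)$ be admissible in the definition of $L_\eta(\Sigma,C)$. The ratio in that definition equals $w/|\Sigma/a^2|^{1/p}$. If it exceeds $\kappa$, it exceeds $L(\Sigma,I)$. Otherwise $\Sigma/a^2\in\mathcal E_0$ and \eqref{eq:served} applies. Take the infimum over $(a,y)$ and replace $\delta$ by $\delta/3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

Put $\ell_0=\log K$ and $\ell_1=\log\rho$. Since $\mathcal R_p(K)\subset\mathcal B_p(K)$, it suffices to prove the upper bound for $\mathcal B_p(K)$ and the lower bound for $\mathcal R_p(K)$.

\subsection{The upper bound}

We describe $Q$ by a sequence of updates whose directions come from a list fixed in advance by random coding. Let $\xi=e^{-\sqrt p}$.

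\begin{lemma}\label{lem:list}
For large $p$ there are unit vectors $u_1,u_2,\dots$ such that every $A\succeq\xi I$ with $\tr A=p$ has an index $j$ satisfying
\[
j\le ep^3|A|^{1/2}(u_j^\top Au_j)^{-p/2}.
\]
\end{lemma}

\begin{proof}
Draw the $u_j$ independently and uniformly from the sphere, and let $W_j(A)=|A|^{1/2}(u_j^\top Au_j)^{-p/2}$. Computing the volume of $\{x:x^\top Ax\le1\}$ in polar coordinates gives $\E W_j(A)=1$. Hence
\[
\sum_{j\ge1}\Pr[p^3W_j(A)\ge j]=\E\lfloor p^3W_1(A)\rfloor\ge p^3-1 .
\]
By independence, the probability that none of these events occurs is at most $e^{1-p^3}$. The matrices in question have a $(\xi/p)$-net in operator norm of size $e^{O(p^{5/2})}$. So for some sequence $(u_j)$, every net point $A_1$ has an index $j\le p^3W_j(A_1)$. If $A$ is within $\xi/p$ of $A_1$, each of the two matrices is at most $1+1/p$ times the other. Then $W_j(A_1)\le eW_j(A)$.
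\end{proof}

We also need the inequality
\begin{equation}\label{eq:key}
-\log x-\ell\le\beta(\ell)\psi(x)\qquad\text{for all }x,\ell>0 .
\end{equation}
For $b>1$, the function $-\log x-b\psi(x)$ is largest at $x=1-1/b$, where it equals the left side of \eqref{eq:beta}. For $b=1$ it equals $1-x<1$. This proves \eqref{eq:key}.

Fix $\Sigma\in\mathcal B_p(K)$ and start from $G=I$ in \eqref{eq:A}, so that $\ell\le\ell_0$. While $\ell>\ell_1$, make one of the following updates.

\begin{enumerate}
\item Suppose $\lambda_{\min}(A)\ge\xi$. Take $u=u_j$ from Lemma~\ref{lem:list}, and round $u^\top Au$ up to the nearest $x=e^{-i/p}$ with $i$ an integer. Since $|A|=e^{-p\ell}$,
\[
0\le\log j\le\frac p2(-\log x-\ell)+3\log p+\frac32 .
\]
For large $p$ it follows that $\xi\le x\le\rho^{-1/2}$.

\item Suppose $\lambda_{\min}(A)<\xi$. Use a fixed, numbered $\sqrt{\xi/p}$-net of the sphere with at most $(9p/\xi)^{p/2}$ points. Let $u$ be the point nearest to a unit eigenvector for $\lambda_{\min}(A)$, and let $j$ be its number. Since $\lambda_{\max}(A)\le p$, we have $\|A^{1/2}u\|\le2\sqrt\xi$. Take $x=4\xi$. Then $\psi(x)=\sqrt p-O(1)$ and $\log j\le\frac p2(\sqrt p+\log9p)$.
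\end{enumerate}

In both cases Lemma~\ref{lem:update} applies. Using \eqref{eq:key} in the first case and $\beta\ge1$ in the second, we have, uniformly over $\Sigma$ and the steps,
\[
\psi(\rho^{-1/2})\le\psi(x)\le\sqrt p,\qquad
\log j\le(1+o(1))\,\frac p2\,\beta(\ell)\psi(x).
\]
Thus the process ends after $O(p)$ steps with $L(\Sigma,Q)\le\rho$. The intervals $(\ell-\psi(x)/p,\ell]$ belonging to different steps are disjoint and lie in $[\ell_1-p^{-1/2},\ell_0]$. Since $\beta$ is nonincreasing,
\[
\sum_{\text{steps}}\log j\le(1+o(1))\frac{p^2}2\int_{\ell_1}^{\ell_0}\beta(\ell)\,d\ell .
\]

The final $Q$ is determined by the sequence of cases, values $x$ and indices $j$. There are $e^{O(p\log p)}$ ways to choose the cases, the values $x$ and the integers $\lceil\log j\rceil$. Each such choice leaves at most $\exp(\sum\lceil\log j\rceil)$ index sequences. Hence
\[
\limsup_{p\to\infty}p^{-2}\log N(\mathcal B_p(K),\rho)\le\frac12\int_{\ell_1}^{\ell_0}\beta(\ell)\,d\ell .
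\]
Apply this with $e^{-\delta}\rho$ in place of $\rho$, use Theorem~\ref{thm:main}(a), and let $\delta\to0$.

\subsection{The lower bound}

We compare volumes under $\mu(d\Sigma)=|\Sigma|^{-(p+1)/2}d\Sigma$. The following facts are in \citet[Chapters 2 and 3]{mui}. The measure $\mu$ is invariant under $\Sigma\mapsto G\Sigma G^\top$. On orthogonally invariant sets, it is given in terms of the ordered eigenvalues by a constant multiple of
\begin{equation}\label{eq:eig}
\prod_{i<j}(\lambda_j-\lambda_i)\prod_i\lambda_i^{-(p+1)/2}\,d\lambda .
\end{equation}
With
\begin{equation}\label{eq:D}
D(\Sigma)=\frac1p\sum_i\psi(\lambda_i)=\log L(\Sigma,I)+\psi(\tr\Sigma/p),
\end{equation}
the Wishart distribution with $bp\ge p$ degrees of freedom and mean $I$ has $\mu$-density $e^{-bp^2D/2}/Z_p(b)$, where
\[
Z_p(b)=\left(\frac{2e}{bp}\right)^{bp^2/2}\pi^{p(p-1)/4}\prod_{i=0}^{p-1}\Gamma\left(\frac{bp-i}2\right).
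\]

By Stirling's formula, uniformly for $b$ in bounded subsets of $[1,\infty)$,
\[
\log Z_p(b)=c_p+p^2z(b)+o(p^2),\qquad z(b)=\frac12\int_0^1(b-s)\log(b-s)\,ds-\frac b2\log b,
\]
where $c_p$ does not depend on $b$. Note that $-2z'(b)$ is the left side of \eqref{eq:beta}. Hence $v(\ell)=z(\beta(\ell))+\ell\beta(\ell)/2$ is continuous and has derivative $\beta(\ell)/2$ for $\ell\ne1$. Taking $b=\beta(\ell)$ in the Wishart density gives
\begin{equation}\label{eq:ball}
\log\mu\{D\le\ell\}\le c_p+p^2v(\ell)+o(p^2).
\end{equation}

\begin{lemma}\label{lem:big}
For every $\delta>0$ there is $\kappa$ such that, for large $p$, some set $\cW\subset\mathcal B_p(K)$ of matrices with eigenvalues in $[1/\kappa,\kappa]$ has $\log\mu(\cW)\ge c_p+p^2\{v(\ell_0)-\delta\}$.
\end{lemma}

\begin{proof}
Fix $0<\ell<\min(1,\ell_0)$ and $b=\beta(\ell)>1$. Let $\Sigma$ be Wishart with $n=\lceil bp\rceil$ degrees of freedom and mean $I$. Its extreme eigenvalues converge in probability to $(1\pm b^{-1/2})^2$ \citep{gem,sil}. Also $\tr\Sigma/p\to1$, and $|\Sigma|$ is a product of independent variables $\chi^2_{n-i}/n$, $0\le i<p$. So $D(\Sigma)\to\ell$ in probability. There is therefore an orthogonally invariant set $\cW_0$, of Wishart probability at least $1/2$, on which $D=\ell+o(1)$ uniformly and the eigenvalues lie in a fixed compact subset of $(0,\infty)$. The form of the density gives
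\[
\log\mu(\cW_0)\ge c_p+p^2v(\ell)-o(p^2).
\]
If $\ell_0\le1$, take $\ell$ close to $\ell_0$ and $\cW=\cW_0$.

If $\ell_0>1$, fix a small $\gamma>0$, and put $k=\lceil\gamma p\rceil$ and $t=e^{-(\ell_0-1)p/k}$. Obtain $\cW$ from $\cW_0$ by multiplying the $k$ smallest eigenvalues by $t$. The eigenvalues stay in a fixed compact subset of $(0,\infty)$. The trace decreases, so $\log L(\Sigma,I)\le\ell+o(1)+\ell_0-1\le\ell_0$ on $\cW$ for large $p$. The map preserves the order of the eigenvalues and has Jacobian $t^k$. It multiplies differences among the $k$ smallest by $t$, and decreases no other difference. By \eqref{eq:eig},
\[
\frac{\mu(\cW)}{\mu(\cW_0)}\ge t^{k+k(k-1)/2-k(p+1)/2}=e^{(\ell_0-1)p(p-k)/2}.
\]
Since $v(\ell_0)=v(1)+(\ell_0-1)/2$, it suffices to take $\ell$ close to 1 and $\gamma$ small.
\end{proof}

Fix $\delta\in(0,1)$, and take $\cW$ and $\kappa$ from Lemma~\ref{lem:big}. For $|Q|=1$, the map $\Sigma\mapsto Q^{-1/2}\Sigma Q^{-1/2}$ preserves $\mu$ and the determinant. It sends $\{\Sigma\in\cW:L(\Sigma,Q)\le e^{2\delta}\rho\}$ into
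\[
\left\{\Sigma:\ L(\Sigma,I)\le e^{2\delta}\rho,\ \ 1/\kappa\le\tr\Sigma/p\le e^{2\delta}\rho\kappa\right\}.
\]
By \eqref{eq:D}, this set is covered by a number of dilates of $\{D\le\ell_1+3\delta\}$ that does not depend on $p$. Dilations preserve $\mu$, so \eqref{eq:ball} gives
\begin{equation}\label{eq:NW}
\log N(\cW,e^{2\delta}\rho)\ge p^2\{v(\ell_0)-v(\ell_1+3\delta)-\delta\}-o(p^2).
\end{equation}

It remains to pass to correlation matrices. For $\Sigma\in\cW$ with diagonal part $\Delta$, let $R=\Delta^{-1/2}\Sigma\Delta^{-1/2}$, and let $\mathcal R'$ be the set of these $R$. Their eigenvalues lie in $[\kappa^{-2},\kappa^2]$, and $|R|^{-1/p}\le L(\Sigma,I)\le K$. So $\mathcal R'\subset\mathcal R_p(K)$. From a fixed set of $e^{O(p\log p)}$ diagonal matrices we can choose $\Delta_1$ so that the diagonal entries of $\Xi=\Delta_1^{-1/2}\Delta^{1/2}$ lie in $[1,1+1/p]$. Then $\Xi R\Xi\preceq(1+O(1/p))R$ and $|\Xi R\Xi|\ge|R|$. For every $Q$ and large $p$,
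\[
L(\Sigma,\Delta_1^{1/2}Q\Delta_1^{1/2})=L(\Xi R\Xi,Q)\le e^\delta L(R,Q).
\]
Consequently $N(\cW,e^{2\delta}\rho)\le e^{O(p\log p)}N(\mathcal R',e^\delta\rho)$. By Theorem~\ref{thm:main}(b) and \eqref{eq:NW},
\[
M(\mathcal R_p(K),\rho)\ge M(\mathcal R',\rho)\ge p^2\{v(\ell_0)-v(\ell_1+3\delta)-\delta\}-o(p^2).
\]
Let $p\to\infty$ and then $\delta\to0$. Since $v(\ell_0)-v(\ell_1)=\frac12\int_{\ell_1}^{\ell_0}\beta(\ell)\,d\ell$, the proof is complete.\qed

\section{Proof of Theorem~\ref{thm:pairs}}

Put $f=1-\log\rho/\log K$. The members of $\mathcal P_p$ have condition number $(1+r)/(1-r)$. By Theorem~\ref{thm:main} and continuity in $\rho$, it suffices to show that $\log N(\mathcal P_p,\rho)=(f/2+o(1))\,p\log p$. Note that $|\Sigma_{P'}|=K^{-2\#P'}$ for any set $P'$ of disjoint pairs.

For the upper bound, form $P'\subset P$ by naming, $\lceil fp/2\rceil$ times, the partner of the least index not yet used. There are at most $p^{\lceil fp/2\rceil}$ outcomes. Since $\tr(\Sigma_{P'}^{-1}\Sigma_P)=p$, we have $L(\Sigma_P,\Sigma_{P'})=K^{1-2\#P'/p}\le\rho$.

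For the lower bound, fix $Q$ and scale $H=Q^{-1}$ so that $\tr H=p$. Let $t=\log p$, and obtain $H_1$ from $H$ by truncating its eigenvalues at $t$. Then
\[
H_1\preceq H,\qquad|H_1|\ge e^{-p/t}|H|,\qquad\tr H_1^2\le tp .
\]
Call a pair \emph{heavy} if its entry in $H_1$ exceeds $1/t$ in absolute value. There are at most $t^3p$ heavy pairs. If $P'$ is the set of heavy pairs in $P$, the arithmetic--geometric mean inequality gives
\[
\tr(H\Sigma_P)+p/t\ge\tr(H_1\Sigma_{P'})\ge p\,e^{-1/t}|H|^{1/p}K^{-2\#P'/p}.
\]
Since $\tr(H\Sigma_P)\ge(1-r)p$, it follows that $L(\Sigma_P,Q)\ge(1-o(1))K^{1-2\#P'/p}$, uniformly in $P$ and $Q$. So $L(\Sigma_P,Q)\le\rho$ forces $P$ to contain $j$ heavy pairs, for an integer $j=(f-o(1))p/2$ that does not depend on $P$ or $Q$. Of the $(p-1)!!$ pairings, at most $\binom{\lfloor t^3p\rfloor}{j}(p-2j-1)!!$ do so. Therefore
\[
\log N(\mathcal P_p,\rho)\ge j\log p-O(p\log\log p)=(f/2-o(1))\,p\log p,
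\]
as required.\qed

\end{document}
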